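# Value of Communication under Enforced Budgets: Critical Rates and the Exact Overdraft Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Li, and Pappas read the minimum communication needed for an estimation goal from a Pareto front on which the budget holds in expectation. We determine how far this guarantee can be strengthened. We use their model, with i.i.d. packet drops, an age-based MAP receiver, and unbounded error persistence costs obeying their growth condition. We assume that every source state has a self-transition and that the most likely state is unique.

Each lasting error $i$, whose cost grows by an asymptotic factor $r_i$ per slot, has an explicit critical rate $\beta_i$. Among policies that achieve the Pareto cost at frequency $F$, the probability of more than $\beta T$ transmissions in $T$ slots has optimal exponent
$$\min_{i:\,\beta_i>\beta}\ \frac{\beta-F}{\beta_i-F}\,\log r_i$$
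for every noncritical $\beta>F$. For $F<\beta<1$, the deterministic corner policies and their mixtures fall strictly short of this value. We also find the limiting optimal cost for a known horizon, and the threshold below which no battery yields finite cost. In the example of Luo, Li, and Pappas, where a frequency of 2% is reported to meet the goal, every policy has infinite cost under a surely enforced budget below 16.05%, or under Bernoulli energy arrivals at a rate below 25.1%.

## I. Introduction

A sensor that reports only what matters can operate with few transmissions on average. Its budget, however, is often enforced on the transmissions it actually makes, by a quota, a traffic regulator, or a battery. The distinction is important when errors become more harmful the longer they last. Rare, long errors contribute almost nothing to the mean transmission frequency, yet the sensor cannot afford to ignore them.

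Luo, Li, and Pappas [1] study the tradeoff between mean transmission frequency and the lasting impact of estimation errors. They define the value of communication as the absolute slope of the Pareto front, and they use the front to find the least frequency that meets a performance target. This leaves a question open: *If the sensor must meet the target, how reliably can it stay within a given budget?*

### A. Main Contributions

We answer this question in the model of [1]. All results use Assumption 1 below, which consists of the cost condition of [1], positive self-transition probabilities, and a unique most likely source state.

*1) Exact overdraft exponent.* We prove a lower bound on the probability of exceeding the budget, valid for all history-dependent randomized policies that meet the target. Its exponent is tight at all but finitely many budgets above the Pareto frequency. It depends only on that frequency, the drop probability, the self-transition probabilities, and the growth rates of the costs.

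*2) A policy that approaches the bound.* The corner and mixing policies of [1] retransmit in every slot of a long error, and this is strictly suboptimal for the exponent. We construct a policy, GUARD, that stays exactly on the Pareto front and attains the bound at all budgets simultaneously, up to an arbitrarily small budget margin.

*3) Known horizons.* When the horizon is known, we express the limiting optimal cost through the Pareto front and an explicit reserve of transmissions.

*4) Batteries.* For i.i.d. arrivals of at most one token per slot, we identify a sharp threshold. Above it, large batteries recover the front. Below it, the cost is infinite for every battery size.

### B. Organization of the Paper

Section II discusses earlier work. Sections III and IV give the model and the formulations. Section V states the main results and derives them from a converse and an achievability bound. Section VI constructs GUARD and proves the latter bound. Section VII treats the example of [1], and Section VIII concludes.

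## II. Literature Overview

### A. Average and Sample-Path Budgets

The closest work is [1], together with [2], which studies the constrained problem for the same receiver and costs. Pareto fronts of finite unichain Markov decision processes (MDPs) with several objectives are characterized in [3]. These papers constrain the expected frequency, following the Lagrangian theory of Beutler and Ross [4] and Sennott [5]. Our Appendix uses standard arguments from that theory.

Ross and Varadarajan [6] treat finite MDPs whose limiting average must satisfy a constraint almost surely. Such a constraint permits an overdraft at any given horizon. Delfani and Pappas [7] replace an average-rate constraint by Bernoulli tokens. For truncated age metrics, they observe numerical convergence to the constrained optimum as the token capacity grows. Srivastava and Koksal [8] prove large-battery convergence for concave utilities. Theorem 3 locates the threshold at which such convergence fails for the costs of [1].

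### B. Stability and Error Exponents

Comparing the growth of an error with the probability of a long outage is a classical idea. It gives the critical arrival probability in Kalman filtering [9], sufficient stability conditions under energy harvesting [10], and the role of anytime capacity in control [11]. Our critical rates rest on the same comparison.

Overflow exponents for variable-rate source coding go back to Jelinek [12]. Our converse places the rare event just before the deadline, in the spirit of Sahai's focusing bound [13]. Here the sensor controls both the cost and the traffic, and an expected-cost target restricts what it can do on exponentially rare paths. We know of no earlier determination of the overdraft exponent in this setting.

## III. Semantics-Aware Communication Model

### A. System Model

The source $\{X_t\}$ is an irreducible Markov chain on a finite alphabet of at least two states, with transition matrix $\Gamma$. In slot $t$ the sensor chooses $U_t\in\{0,1\}$, where $U_t=1$ is an attempt to send $X_t$. Each attempt is lost independently with probability $p\in(0,1)$ and is otherwise delivered within the slot.

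The sensor learns the outcome of each attempt. A policy may use the source history, past actions and outcomes, and private randomness independent of the source and channel.

Let $Z_t$ be the last delivered symbol and $\Theta_t$ its age. As in [1], the receiver outputs
$$\hat X_t=\arg\max_x\Gamma^{\Theta_t}_{Z_t,x},$$
with fixed tie-breaking. It draws no inference from silence.

### B. Two Competing Objectives

The holding time $\Delta_t$ is zero when $X_t=\hat X_t$. Otherwise it counts the consecutive slots, ending at $t$, with the same pair $(X_t,\hat X_t)$. The cost in slot $t$ is $c_t=\rho_{X_t,\hat X_t}(\Delta_t)$, where each $\rho_{i,j}$ is nonnegative and nondecreasing. With $N_T=\sum_{t\le T}U_t$, the objectives are
$$F(\pi)=\limsup_{T\to\infty}\frac{\mathbb E N_T}{T},\qquad \mathcal J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb Ec_t .$$

**Assumption 1.**

- (i) $\Gamma_{ii}>0$ for all $i$, and the stationary distribution has a unique most likely state $x^*$.
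- (ii) For $i\ne x^*$, the function $\rho_i:=\rho_{i,x^*}$ is unbounded, and $r_i:=\lim_{\delta\to\infty}\rho_i(\delta+1)/\rho_i(\delta)$ exists and satisfies $r_i\Gamma_{ii}p<1$.

Part (ii) is the condition of [1, Lemma 2], restricted to the errors that can last indefinitely. Assumption 1 holds throughout. Logarithms are natural, and $C$ denotes a finite constant that may change between occurrences.

### C. A Sufficient Statistic

By (i), the rows of $\Gamma^\theta$ converge to the stationary distribution. Hence the estimate is $x^*$ at all ages $\theta\ge\theta_0$, for some $\theta_0\geq1$.

Let $\delta_t$ be the value that $\Delta_t$ takes if nothing is delivered in slot $t$. Let $M_t=(Z_{t-1},\Theta_{t-1}+1)$, with all pairs of age at least $\theta_0$ merged into one symbol $\star$. Then $S_t=(X_t,M_t,\delta_t)$ is a controlled Markov chain. All but finitely many of its states have the form $(i,\star,\delta)$ with $i\neq x^*$ and $\delta\ge\theta_0$, which we abbreviate to $(i,\delta)$. The system starts in $o=(x^*,\star,0)$.

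A *run* is a maximal interval of slots in which $\delta_t$ takes the successive values $1,2,3,\ldots$. During a run the source does not move, and nothing is delivered except possibly in the last slot.

**Definition 1.** A policy is *persistent* if, for some $\delta_0\ge\theta_0$, it transmits whenever $\delta_t\ge\delta_0$.

## IV. Problem Formulations

### A. Pareto Formulation

Let $\phi(F)=\inf\{\mathcal J(\pi):F(\pi)\le F\}$ and $\bar\beta=\inf\{F>0:\phi(F)=\phi(1)\}$. The positive-frequency part of the Pareto front of [1] is the graph of $\phi$ on $(0,\bar\beta]$.

### B. Overdraft Formulations

**Definition 2.** The *overdraft exponents* $\underline E_\pi(\beta)$ and $\overline E_\pi(\beta)$ are the lower and upper limits, as $T\to\infty$, of
$$-\frac1T\log\Pr(N_T>\beta T).$$

Here one policy serves all horizons. If the policy may depend on the horizon, we consider instead
$$\mathcal J_T(\beta,E)=\inf\Big\{\frac1T\sum_{t\le T}\mathbb Ec_t:\ \Pr(N_T>\beta T)\le e^{-ET}\Big\},\qquad E\in(0,\infty].$$
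The case $E=\infty$ forbids any overdraft.

### C. Battery Formulation

Let the token arrivals $A_t\in[0,1]$ be i.i.d. with mean $\beta>0$, independent of the source and channel. A battery of size $B$ imposes
$$b_1=B,\qquad U_t\le b_t,\qquad b_{t+1}=\min\{B,\ b_t-U_t+A_t\}.$$
The sensor observes past arrivals, which we regard as part of its private randomness. Let $\phi_B$ be the infimum of $\mathcal J(\pi)$ under these constraints. Constant arrivals describe a token bucket.

## V. Pareto Analysis under Enforced Budgets

### A. Overview of the Main Results

**Definition 3.** The *critical rate* of state $i\ne x^*$ is
$$\beta_i=\frac{\max\{0,\log(r_i\Gamma_{ii})\}}{\log(1/p)}\in[0,1).$$
Put $\beta_{x^*}=0$ and $\beta_{\rm c}=\max_i\beta_i$. State $i$ is *urgent* if $\beta_i>0$.

For $i\neq x^*$, this gives
$$r_i\Gamma_{ii}\,p^{\beta_i}\le1,\quad\text{with equality if $i$ is urgent.}\tag{1}$$
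Thus $\beta_i$ is the attempt rate at which the probability of an urgent error decays as fast as its cost grows. For $\beta>F$, define
$$E^*(F,\beta)=\min_{i:\,\beta_i>\beta}\frac{\beta-F}{\beta_i-F}\log r_i,\qquad\min\emptyset=\infty.$$

**Theorem 1.** Let Assumption 1 hold and let $0<F\le\bar\beta$.

- (i) Every policy with $\mathcal J(\pi)\le\phi(F)$ satisfies $\overline E_\pi(\beta)\le E^*(F,\beta)$ for all $\beta>F$.
- (ii) For every $\epsilon>0$, there is a policy with $F(\pi)=F$ and $\mathcal J(\pi)=\phi(F)$ such that $\underline E_\pi(\beta+\epsilon)\ge E^*(F,\beta)$ for all $\beta>F$. If also $\beta\ge\beta_{\rm c}$, then $\Pr(N_T>(\beta+\epsilon)T)=0$ for all large $T$.
- (iii) Every persistent policy with $\mathcal J(\pi)\le\phi(F)$ satisfies, for $F<\beta<1$,
$$\overline E_\pi(\beta)\le\frac{\beta-F}{1-F}\min_{i\ne x^*}\log\frac1{p\Gamma_{ii}}<E^*(F,\beta).$$

In particular, the supremum of either exponent over policies with $\mathcal J(\pi)\le\phi(F)$ equals $E^*(F,\beta)$ at every $\beta>F$ that is not a critical rate.

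*Proof:* See Section V-E. ∎

The next result uses the *reserve*
$$R_E(x)=\max_{i\text{ urgent}}\ \beta_i\min\Big\{x,\frac{E}{\log r_i}\Big\},\qquad 0\le x\le1,$$
which is zero if no state is urgent. We will show that the sensor must keep about $R_E(x)T$ attempts unspent when $xT$ slots remain. Define
$$\Phi(\beta,E)=\inf\Big\{\int_0^1\phi(f(u))\,du:\ \int_0^{1-x}f(u)\,du\le\beta-R_E(x)\ \text{ for all }x\in[0,1]\Big\},$$
where $f$ ranges over positive step functions.

**Theorem 2.** Let Assumption 1 hold, and let $\beta>0$ and $E\in(0,\infty]$. Then
$$\lim_{T\to\infty}\mathcal J_T(\beta,E)=\begin{cases}\infty,&\beta<R_E(1),\\ \Phi(\beta,E),&\beta>R_E(1).\end{cases}$$
If all urgent states have the same growth rate $r$, and $y=E/\log r$ satisfies $y\beta_{\rm c}<\beta<\beta_{\rm c}$, then
$$\Phi(\beta,E)=(1-y)\,\phi\Big(\frac{\beta-y\beta_{\rm c}}{1-y}\Big)+y\,\phi(\beta_{\rm c}).\tag{2}$$

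*Proof:* See Section V-F. ∎

**Theorem 3.** Let Assumption 1 hold, and put $\mu=\mathbb E[p^{A_1}]$ for the arrivals of Section IV-C.

- (i) If $\mu\max_{i\ne x^*}r_i\Gamma_{ii}>1$, then $\phi_B=\infty$ for every $B$.
- (ii) If $\mu\max_{i\ne x^*}r_i\Gamma_{ii}<1$, then $\phi_B\to\phi(\beta)$ as $B\to\infty$.

The threshold on $\beta$ is therefore $\beta_{\rm c}$ for constant arrivals and $(1-p^{\beta_{\rm c}})/(1-p)$ for Bernoulli arrivals.

*Proof:* See Section V-G. ∎

### B. Implications of the Main Results

First, suppose the budget must hold with probability one at every sufficiently large horizon. The infimum of the budgets compatible with the cost $\phi(F)$ is then $\max\{F,\beta_{\rm c}\}$. Above $\beta_{\rm c}$ the front of [1] survives strict enforcement. Below $\beta_{\rm c}$ no finite cost is achievable.

Second, the deterministic corner policies are persistent by Lemma 2(d), and so is any mixture of two of them. A table of these policies therefore does not give the best reliability at a point of the front.

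Third, knowing the deadline can help. In the setting of (2), Theorem 1 associates the exponent $E$ with the frequency $(\beta-y\beta_{\rm c})/(1-y)$. A sensor that knows the horizon uses this frequency at first. It then releases its unused reserve at rate $\beta_{\rm c}$ during the last $yT$ slots.

### C. Preliminaries

Let $w(s)$ be one plus the cost incurred in state $s$ when nothing is delivered. Write $c(s,u)$ for the expected cost and $P_u$ for the transition operator under action $u$. The model and Assumption 1 give
$$p\,(w(s)-1)\le c(s,u)\le Cw(s),\qquad P_uw\le Cw.\tag{3}$$
The following two lemmas are proved in the Appendix. We do not use piecewise linearity of the front.

**Lemma 1.** A stationary persistent policy $\pi$ has $\sup_t\mathbb Ew(S_t)<\infty$. There are a bounded function $e$ and a function $h$ with $|h|\le Cw$ such that, under $\pi$ and in every state,
$$\mathbb E[U_t+e(S_{t+1})-e(S_t)\mid S_t]=F(\pi),\qquad \mathbb E[c_t+h(S_{t+1})-h(S_t)\mid S_t]=\mathcal J(\pi).\tag{4}$$

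**Lemma 2.** There are numbers $\mathcal L^\lambda\geq0$, indexed by $\lambda\ge0$, with the following properties.

- (a) For every policy and every interval $I$ of $n$ slots, $\sum_{t\in I}\mathbb E[c_t+\lambda U_t]\ge n\mathcal L^\lambda-C_\lambda\sqrt n$.
- (b) For $F>0$, $\phi(F)=\max_{\lambda\ge0}(\mathcal L^\lambda-\lambda F)$.
- (c) For $F>0$, some stationary persistent policy $\pi_F$ has $F(\pi_F)\le F$ and $\mathcal J(\pi_F)=\phi(F)$.
- (d) Every stationary policy that minimizes $\mathcal J(\pi)+\lambda F(\pi)$ is persistent.

By (b), $\phi$ is finite, convex, and nonincreasing on $(0,\infty)$. It is therefore continuous there and strictly decreasing on $(0,\bar\beta]$. For $0<F\le\bar\beta$, it follows that
$$\mathcal J(\pi)\le\phi(F)\quad\Longrightarrow\quad\liminf_{T\to\infty}\mathbb EN_T/T\ge F.\tag{5}$$
Otherwise $\mathbb EN_T\le F'T$ infinitely often for some $F'\in(0,F)$, and (a) and (b) give $\mathcal J(\pi)\ge\phi(F')>\phi(F)$.

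### D. The Reserve Is Necessary and Sufficient

Fix $m_0\ge\theta_0$ such that the smallest entry $\gamma_0$ of $\Gamma^{m_0}$ is positive.

**Lemma 3.** Fix a policy, a state $i\ne x^*$, and $T=m+m_0+n$ with $m,n\ge1$. Let $\mathcal R$ be the event that $X_t=i$ for $T-n\le t\le T$. Let $W$ be the number of attempts the policy would make in slots $m+1,\ldots,T$ if all of them were lost. For every event $\mathcal A$ determined by the first $m$ slots and every integer $k\ge0$,
$$\Pr(\mathcal A\cap\mathcal R)\ge\gamma_0\Gamma_{ii}^n\Pr(\mathcal A),\tag{6}$$
$$\mathbb Ec_T\ge\rho_i(n)\,\mathbb E[p^W\mathbf 1_{\mathcal A\cap\mathcal R}],\tag{7}$$
$$\Pr(\mathcal A,\ N_T-N_m\ge k)\ge p^k\Pr(\mathcal A\cap\mathcal R,\ W\ge k).\tag{8}$$
Here and below, $\Gamma_{ii}^n$ means $(\Gamma_{ii})^n$.

*Proof:* Inequality (6) follows from the Markov property.

For the others, draw in advance the outcomes of the first, second, and later attempts after slot $m$. These outcomes are independent of $(\mathcal A,\mathcal R,W)$, which depend only on the source path, the private randomness, and earlier outcomes.

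If the first $W$ outcomes are losses, nothing is delivered in slots $m+1,\ldots,T$. The estimate is then $x^*$ from slot $T-n$ on, so $\Delta_T\ge n$ on $\mathcal R$. This gives (7). If $W\ge k$ and the first $k$ outcomes are losses, the policy makes at least $k$ attempts. This gives (8). ∎

**Proposition 1 (converse).** Let $\beta>0$ and $E\in(0,\infty]$. Consider a sequence of horizons $T\to\infty$, with one policy for each, such that
$$\sum_{t\le T}\mathbb Ec_t\le CT,\qquad\liminf\,-\frac1T\log\Pr(N_T>\beta T)\ge E.$$
Then, for every $x\in[0,1]$,
$$\limsup\ \frac1T\,\mathbb EN_{\lfloor(1-x)T\rfloor}\le\beta-R_E(x).$$

*Proof:* The overdraft probability vanishes, so $\mathbb EN_T\le\beta T+o(T)$. This settles the case $R_E(x)=0$.

Otherwise fix an urgent state $i$, a number $0<y<\min\{x,E/\log r_i\}$, and $0<\epsilon<\beta_iy$. Put
$$n=\lfloor yT\rfloor,\qquad m=T-n-m_0,\qquad k=\lceil(\beta_iy-\epsilon)T\rceil,\qquad\mathcal A=\{N_m>\beta T-k\}.$$
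We claim that $\Pr(\mathcal A)\to0$. Suppose it is bounded away from zero along a subsequence. Since $\rho_i(n)=r_i^ne^{o(n)}$ and $\mathbb Ec_T\le CT$, relations (1), (6), and (7) give
$$\mathbb E[p^W\mid\mathcal A\cap\mathcal R]\le(r_i\Gamma_{ii})^{-n}e^{o(T)}=p^{\beta_in}e^{o(T)}.$$
Markov's inequality yields
$$\Pr(W<k\mid\mathcal A\cap\mathcal R)\le p^{\beta_in-k}e^{o(T)}\to0.$$
Now (6) and (8) show that
$$\Pr(N_T>\beta T)\ge p^k\,\Gamma_{ii}^n\,e^{-o(T)}\ge r_i^{-yT}e^{-o(T)}.$$
This contradicts $y\log r_i<E$ and proves the claim.

The claim forces $\beta T-k\ge0$ for large $T$, and it gives $\mathbb EN_m\le(\beta-\beta_iy+\epsilon)T+o(T)$. Also $m\ge(1-x)T$ for large $T$. Let $\epsilon\downarrow0$, let $y\uparrow\min\{x,E/\log r_i\}$, and optimize over $i$. ∎

For the matching bound, fix $0<\epsilon<1-\beta_{\rm c}$ and a finite family of stationary persistent policies. Divide time into *epochs* $[t_k,t_{k+1})$, where $t_1=1$ and $t_{k+1}=t_k+\lceil\epsilon t_k\rceil$.

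A *schedule* assigns a member of the family to each epoch. Let $\pi_{(t)}$ be the member assigned to slot $t$. The planned number of attempts is $K(s)=\sum_{t\le s}F(\pi_{(t)})$, interpolated linearly between integers.

**Proposition 2 (achievability).** For every schedule there is a policy with the following properties. The error terms are uniform over schedules.

- (a) $\mathbb EN_T=K(T)+o(T)$ and $\sum_{t\le T}\mathbb Ec_t=\sum_{t\le T}\mathcal J(\pi_{(t)})+o(T)$.
- (b) If
$$K((1-x)T)\le(\beta-R_E(x))T\quad\text{for all }x\in[0,1],\tag{9}$$
then $\Pr(N_T>(\beta+6\epsilon)T)\le e^{-ET+o(T)}$. If $E=\infty$ and $T$ is large, this probability is zero.

*Proof:* See Section VI. ∎

### E. Proof of Theorem 1

For $\beta>F$, we have the equivalence
$$F(1-x)+R_E(x)\le\beta\ \text{ for all }x\in[0,1]\quad\Longleftrightarrow\quad E\le E^*(F,\beta).\tag{10}$$
Indeed, a state with $\beta_i\le\beta$ imposes no restriction. For a state with $\beta_i>\beta$, the restriction is strongest at $x=\min\{1,E/\log r_i\}$. There it reads $x\le(\beta-F)/(\beta_i-F)$, and this ratio is less than one.

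*Part (i).* Let $E=\overline E_\pi(\beta)$, which we may assume positive. Apply Proposition 1 along horizons that attain this upper limit. Together with (5), it gives the left side of (10).

*Part (ii).* By (5), $\pi_F$ has frequency exactly $F$. Assign it to every epoch, so that $K(s)=Fs$. By (10), condition (9) holds with $E=E^*(F,\beta)$ for every $\beta>F$. Apply Proposition 2 with its parameter at most $\epsilon/6$.

*Part (iii).* Fix $i\ne x^*$ and $(\beta-F)/(1-F)<y<1$. Choose $\epsilon\in(0,F)$ with $(F-\epsilon)(1-y)+y>\beta$. Use Lemma 3 with $n=\lfloor yT\rfloor$ and $\mathcal A=\{N_m\ge(F-\epsilon)m\}$.

By (5) and $N_m\le m$, we have $\Pr(\mathcal A)\ge\epsilon/2$ for large $T$. Persistence gives $W\ge n-\delta_0$ on $\mathcal R$. Taking $k=n-\delta_0$ in (8) shows that
$$\Pr(N_T>\beta T)\ge(p\Gamma_{ii})^n/C.$$
Letting $y$ decrease proves the first inequality.

The second is immediate if $E^*=\infty$. Otherwise let $i$ attain the minimum defining $E^*$. The function
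$$a\longmapsto\frac{\log(1/\Gamma_{ii})+a\log(1/p)}{a-F}$$
is strictly decreasing for $a>F$. By (1), its value at $a=\beta_i<1$ is $(\log r_i)/(\beta_i-F)$. Comparing with $a=1$ proves the inequality.

The final assertion follows from (i) and (ii), because $E^*(F,\cdot)$ is continuous away from the critical rates. ∎

### F. Proof of Theorem 2

The function $\Phi(\cdot,E)$ is convex, since $\phi$ is convex and the constraints are linear. It is finite for $\beta>R_E(1)$, where a small constant $f$ is feasible. Hence it is continuous on that range.

*Converse.* Suppose that, along some sequence of horizons, feasible policies have average costs tending to $J<\infty$. Proposition 1 with $x=1$ gives $\beta\ge R_E(1)$. This proves the first case.

Now let $\beta>R_E(1)$. Divide each horizon into $k$ intervals with endpoints $\lfloor jT/k\rfloor$. Pass to a subsequence on which the expected frequency in interval $j$ tends to a limit $f_j$. Let $f=f_j+1/k$ on the corresponding subinterval of $[0,1]$.

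Proposition 1 at the points $x=1-j/k$, together with the monotonicity of $R_E$, shows that $f$ is feasible for the budget $\beta+2/k$. By Lemma 2(a) and (b), the cost per slot in interval $j$ is at least $\phi(f_j+1/k)-o(1)$. Thus $J\ge\Phi(\beta+2/k,E)$. Let $k\to\infty$.

*Achievability.* Take $R_E(1)<\beta''<\beta'<\beta$ and a step function $f$, with $k$ pieces, that is feasible for $(\beta'',E)$. Choose $E'>E$ with $R_{E'}\le R_E+\beta'-\beta''$. If $E=\infty$, take $E'=\infty$.

To an epoch starting at $t\le T$, assign $\pi_{f(t/T)}$. Then $\pi_{(t)}=\pi_{f(t/T)}$ in all but at most $k(\epsilon T+1)$ of the first $T$ slots. For large $T$, condition (9) therefore holds with exponent $E'$ and budget $\beta'+(k+1)\epsilon$.

If $(k+7)\epsilon\le\beta-\beta'$, Proposition 2 gives a policy that is feasible for $\mathcal J_T(\beta,E)$ when $T$ is large. Its average cost is $\int\phi(f)+O(\epsilon)+o(1)$. Let $\epsilon\downarrow0$, optimize over $f$, and let $\beta''\uparrow\beta$.

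*Formula (2).* Here $R_E(x)=\beta_{\rm c}\min\{x,y\}$. Put $F_1=(\beta-y\beta_{\rm c})/(1-y)<\beta_{\rm c}$. The function equal to $F_1$ before $1-y$ and to $\beta_{\rm c}$ afterwards is feasible. Its cost $J_0$ is the right side of (2).

Let $-\lambda_1$ and $-\lambda_2$ be supporting slopes of $\phi$ at $F_1$ and $\beta_{\rm c}$, so that $\lambda_1\ge\lambda_2\ge0$. Every feasible $f$ satisfies
$$\int_0^1\phi(f)\ge J_0+(\lambda_1-\lambda_2)\Big(\beta-y\beta_{\rm c}-\int_0^{1-y}f\Big)+\lambda_2\Big(\beta-\int_0^1f\Big)\ge J_0.$$
This proves (2). ∎

### G. Proof of Theorem 3

*Part (i).* Apply Lemma 3 with $m=1$ and $\mathcal A$ the sure event. The battery forces $W\le B+\sum_{t\le T}A_t$. The arrivals are independent of the source, so
$$\mathbb Ec_T\ge\gamma_0\,p^B\rho_i(n)\,\Gamma_{ii}^n\,\mu^T,\qquad n=T-m_0-1.$$
If $r_i\Gamma_{ii}\mu>1$, this grows exponentially, and $\mathcal J(\pi)=\infty$.

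*Part (ii).* Every battery policy has frequency at most $\beta$, so $\phi_B\ge\phi(\beta)$.

For the upper bound, fix $0<F<\beta$. Choose $\delta_1$ at least as large as the persistence threshold of $\pi_F$, with $\max_i\Gamma_{ii}^{\delta_1-1}\le F$. Divide time into blocks of length $n$, and let $B>n\ge2$. A block is *low* if it starts with fewer than $n$ tokens. In a low block, transmit exactly when $\delta_t\ge\delta_1$ and $b_t\ge1$. In any other block, follow $\pi_F$, which cannot run short of tokens there.

*Step 1: the costs are uniformly integrable.* Suppose $S_t=(i,\delta)$ with $\delta>\delta_1$. In the preceding $\delta-\delta_1$ slots, the sensor transmitted whenever it had a token, and no token overflowed. Either it transmitted in all these slots, or its battery was below 1 in one of them and stayed below 2 afterwards. In both cases, the number of attempts was at least the sum of the arrivals in these slots minus 2. All these attempts were lost. Conditioning on the source and the arrivals gives
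$$\Pr(S_t=(i,\delta))\le p^{-2}\,\Gamma_{ii}^{\delta-1}\mu^{\delta-\delta_1}.$$
Since $r_i\Gamma_{ii}\mu<1$, the variables $w(S_t)$ are uniformly integrable over all $t$, $n$, and $B$.

*Step 2: low blocks are rare.* Given the past, the expected number of attempts in a block is at most $nF+C$. This follows from the choice of $\delta_1$ for low blocks and from (4) for the others. Let $Y$ be the arrivals minus the attempts in a block. For large $n$, its conditional mean is at least $\zeta n$, where $\zeta=(\beta-F)/2$.

Let $D$ and $D'$ be the values of $B-b_t$ at the start of this block and the next. Without overflow $D'=D-Y$, and with overflow $D'\le n$. Since $|Y|\le n$,
$$\mathbb E[D'^2\mid\text{past}]\le D^2-2\zeta nD+2n^2.$$
Summing over blocks bounds the long-run mean of $D$ by $n/\zeta$. The long-run expected fraction of low blocks is thus at most $n/(\zeta(B-n))$.

*Step 3: the limit.* By Steps 1 and 2, the contribution of low blocks to $\mathcal J$ vanishes as $B\to\infty$. By (4) and Step 1, the other blocks contribute at most $\phi(F)+C/n$. Let $B\to\infty$, then $n\to\infty$, and then $F\uparrow\beta$. ∎

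## VI. Attaining the Optimal Exponent

This section proves Proposition 2.

### A. Algorithm Overview

GUARD follows the schedule on typical paths. In a very long run, it slows its attempts to slightly above the critical rate. It counts the resulting losses in a single counter that is *never reset*.

Earlier losses have already made the sample path unlikely, so the sensor can tolerate a longer error on that path at little expected cost. The counter exploits this fact. It ensures that the attempts spent on all long runs together are controlled by the length of just one run.

Put $a_i=\beta_i+\epsilon$ and $a=\max_ia_i<1$. A small constant $\kappa\in(0,\epsilon]$ is chosen below.

**Algorithm 1 (GUARD).** Start with $G_1=0$. In slot $t$, apply the first rule whose condition holds.

1. **Critical slot.** If $\delta_t\ge\kappa t$, transmit exactly when $G_t<a_{X_t}\delta_t$.
2. **Blocked slot.** Let $\ell$ be the length of the current epoch. If $G_t\ge\epsilon t$, or if the normal slots of this epoch have already used at least $(F(\pi_{(t)})+\epsilon)\ell$ attempts, stay silent.
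3. **Normal slot.** Otherwise, act according to $\pi_{(t)}$.

Set $G_{t+1}=G_t+1$ after a lost attempt in a critical slot, and $G_{t+1}=G_t$ otherwise.

Once a run becomes critical, it stays critical. If $u<u'$ are critical slots of different runs, then $u\le u'-\delta_{u'}\le(1-\kappa)u'$. Hence at most
$$\nu_t=\lfloor1+\kappa^{-1}\log t\rfloor$$
runs become critical by time $t$, and at most $\nu_t$ critical attempts succeed by then.

**Lemma 4.** Uniformly in $g\ge0$ and in the source path $X$,
$$\Pr(G_t\ge g\mid X)\le p^ge^{o(t)}.\tag{11}$$
Moreover, there is $\alpha>0$, independent of $\kappa$, such that the event $\mathcal B_t$ that some slot in $[t/2,t]$ is blocked satisfies
$$\Pr(\mathcal B_t)\le e^{-\alpha t+o(t)}.\tag{12}$$

*Proof:* It suffices to prove (11) for integers $g\le t$. Given $X$, the outcomes of successive critical attempts can be drawn from an i.i.d. sequence. If $G_t\ge g$, at least $g$ of its first $g+\nu_t$ terms are losses. This has probability at most
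$$\binom{g+\nu_t}{g}p^g\le(t+1)^{\nu_t}p^g,$$
which proves (11). In particular, $\Pr(G_t\ge\epsilon t)\le p^{\epsilon t}e^{o(t)}$.

Next consider the epoch containing $t$. Its length satisfies $\epsilon t/2\le\ell\le t$, and it ends before slot $2t$. Let $\pi$ be its assigned policy. By (4), the variables
$$\mathbf 1\{u\text{ is normal}\}\,\big(U_u-F(\pi)+e(S_{u+1})-e(S_u)\big)$$
are bounded martingale differences.

The counter does not change in a normal slot. Therefore every maximal interval of normal slots in the epoch, except the last, is followed by the first critical slot of a run. There are at most $\nu_{2t}+1$ such intervals, and the $e$-terms telescope on each.

If the epoch's allowance is exhausted, the martingale differences sum to at least $\epsilon\ell-2\|e\|_\infty(\nu_{2t}+1)=\epsilon\ell-o(t)$. Azuma's inequality bounds the probability of this event by
$$\exp\Big(-\frac{\epsilon^2\ell}{2(1+2\|e\|_\infty)^2}+o(t)\Big).$$
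Both causes of blocking are thus exponentially unlikely, at rates independent of $\kappa$. A union bound over $[t/2,t]$ proves (12). ∎

Choose $\bar r>\max_{i\ne x^*} r_i$, so that $w(S_t)\le C\bar r^{\,\delta_t}$. Now fix $\kappa\le\epsilon$ so small that $\kappa':=2\kappa/(1-a)$ satisfies
$$\kappa'\le\tfrac12,\qquad\kappa'\log\bar r<\alpha.\tag{13}$$

### B. Cost Analysis

**Lemma 5.** Uniformly over schedules,
$$\sup_t\mathbb Ew(S_t)<\infty,\qquad\mathbb E\big[w(S_t)\mathbf 1\{t\text{ is not normal}\}\big]\to0.$$

*Proof:* Let $\delta_0$ be a common persistence threshold for the family. Since $\delta_t\le t$, it suffices to consider $\kappa t\ge\delta_0$. Suppose $S_t=(i,\delta)$ with $\delta\ge\delta_0$. We first show that one of three events occurs:

- (A) The sensor made a lost attempt in each of the preceding $\delta-\delta_0$ slots.
- (B) $\delta\ge\kappa t$ and $G_t\ge a_i(\delta-1)$.
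- (C) $\delta<\kappa't$ and $\mathcal B_t$ occurs.

Suppose some earlier critical slot of the run, with holding time $d$, was silent. The counter was then at least $a_id$. Each later slot before $t$ raises the target by $a_i<1$, and a lost attempt raises the counter by one whenever it is below the target. Thus (B) holds.

Suppose instead that no earlier critical slot of the run was silent. If $\delta\ge\kappa't$, the slots with holding times $\lceil\kappa t\rceil,\ldots,\delta-1$ were all critical. Hence $G_t\ge\delta-2\kappa t\ge a\delta$, and (B) holds again. If $\delta<\kappa't$, the run so far lies in $[t/2,t]$. Either one of its slots was blocked, giving (C), or persistence gives (A).

We now bound the three contributions to $\mathbb Ew(S_t)$. The probability of $S_t=(i,\delta)$ together with (A) is at most $C(p\Gamma_{ii})^\delta$. This is summable against $1+\rho_i(\delta)$, and the part of the sum with $\delta\ge\kappa t$ tends to zero.

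By (11), the contribution of (B) is at most
$$e^{o(t)}\sum_{i\ne x^*}\sum_{\delta\ge\kappa t}(1+\rho_i(\delta))\,(\Gamma_{ii}p^{a_i})^{\delta-1}.$$
This tends to zero, since (1) gives $r_i\Gamma_{ii}p^{a_i}\le p^\epsilon<1$.

The contribution of (C) is at most $C\bar r^{\,\kappa't}\Pr(\mathcal B_t)$, which tends to zero by (12) and (13).

These bounds prove the first assertion and show that critical slots contribute $o(1)$. A blocked slot has $\delta_t<\kappa t$, so the bound for (C) also covers blocked slots. ∎

*Proof of Proposition 2(a):* Use the functions $e$ and $h$ of the policy assigned to the current epoch. In a normal slot, the identities (4) hold conditionally on the past. In any other slot, (3) shows that they fail by at most $Cw(S_t)$. By Lemma 5, these discrepancies have total expectation $o(T)$.

The $e$- and $h$-terms telescope within each epoch, leaving boundary terms of bounded expectation. There are $O(\log T)$ epochs, so both identities in (a) follow. ∎

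### C. Overdraft Analysis

*Proof of Proposition 2(b):* Let $s$ be the last normal slot in $[1,T]$, or zero if there is none. Sum the allowances of the epochs that start by time $s$. Each has length at most $\epsilon T+1$, so the number of normal attempts is at most $K(s)+3\epsilon T+O(\log T)$. With $G=G_{T+1}$, the number of critical attempts is at most $G+\nu_T$.

Suppose a critical attempt occurs in $(s,T]$. Let $i$ and $n$ be the values of $X_t$ and $\delta_t$ at the last one. Rule 1 gives $G\le a_in+1$. Every slot of this run with holding time at least $\kappa T$ is critical, so $s\le T-n+\kappa T$.

If no critical attempt occurs in $(s,T]$, then $G\le\epsilon T$. In that case take $n=0$ and any $i$.

Since $\kappa\le\epsilon$ and $K$ is nondecreasing with slope at most one, both cases give, for large $T$,
$$G\le\beta_in+\epsilon T+1,\qquad N_T\le K(T-n)+G+5\epsilon T-1.$$
Consequently, $N_T>(\beta+6\epsilon)T$ implies
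$$\min\{G,\ \beta_in\}>\beta T-K(T-n)\ge T\,R_E(n/T),$$
where the last step is (9). This forces $i$ to be urgent and
$$n>n_i:=\frac{ET}{\log r_i},\qquad G>\beta_in_i.$$
For $E=\infty$, this is impossible.

For finite $E$, the source stays in $i$ for more than $n_i$ consecutive slots of $[1,T]$ with probability at most $T\Gamma_{ii}^{n_i-1}$. Applying (11) conditionally on the source, and then (1), gives
$$\Pr(N_T>(\beta+6\epsilon)T)\le e^{o(T)}\sum_{i\text{ urgent}}(\Gamma_{ii}p^{\beta_i})^{n_i}=e^{o(T)}\sum_{i\text{ urgent}}r_i^{-n_i}\le e^{-ET+o(T)}.$$
This completes the proof of Proposition 2. ∎

## VII. Numerical Results

We evaluate the formulas on the example of [1, Sec. VII]. There $p=0.3$, states 1–4 are normal, states 5–8 are alarms, and
$$\Gamma=\frac1{20}\begin{bmatrix}13&2&0&2&1&2&0&0\\2&13&1&0&0&2&2&0\\0&1&15&2&0&0&1&1\\2&0&2&12&2&0&0&2\\2&2&0&0&14&2&0&0\\0&1&3&0&2&12&2&0\\0&0&2&2&0&2&12&2\\3&1&0&2&0&2&2&10\end{bmatrix}.$$
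A missed alarm costs $4.8e^{0.55\delta}+1.2$, and an error between normal states costs $1.2e^{0.15\delta}+0.3$.

To identify $x^*$, scale the stationary vector $v$ so that its largest entry is one. The balance equations give, in turn,
$$v_8\le\tfrac12,\quad v_5\le\tfrac56,\quad v_7\le\tfrac34,\quad v_4\le\tfrac{13}{16},\quad v_2\le\tfrac{37}{42},\quad v_1<0.94,\quad v_6<0.98.$$
Thus $x^*=3$, and Assumption 1 holds. The urgent states are 5, 6, and 7, all with $\log r_i=0.55$. Their critical rates are
$$\beta_{\rm c}=\beta_5=\frac{0.55+\log0.7}{\log(10/3)}\approx0.16057,\qquad\beta_6=\beta_7\approx0.03254.$$
The threshold for Bernoulli arrivals is $(1-p^{\beta_{\rm c}})/0.7\approx0.25112$.

The design task in [1] asks for $\mathcal J\le10$ within a budget of 20%, and a frequency of 2% is reported to suffice. A token bucket of rate 16%, eight times that figure, gives infinite cost at every depth. Under Bernoulli arrivals, even the full 20% gives infinite cost.

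Table I takes the reported Pareto frequency $F=0.02$ as given. We have not recomputed it, and the two thresholds above do not depend on it.

**Table I. Overdraft exponents at $F=0.02$.**

| Budget $\beta$ | 0.05 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|
| Optimal exponent $E^*(F,\beta)$ | 0.117 | 0.313 | 0.509 | $\infty$ |
| Upper bound for corner and mixing policies | 0.048 | 0.128 | 0.208 | 0.287 |

These conclusions concern the unbounded costs specified in [1]. If the holding time is capped, every policy has finite cost, so a truncated computation does not display the infinite-cost region.

## VIII. Concluding Remarks

Under Assumption 1, the minimum communication for a goal has two values. It is the Pareto frequency $F$ when the budget holds in expectation, and $\max\{F,\beta_{\rm c}\}$ when the budget is surely enforced. At budgets strictly between them, overdrafts are unavoidable. Theorem 1 gives their optimal exponent, and GUARD approaches it without leaving the front.

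We have not determined the behavior exactly at the thresholds. Sources with several most likely states, and receivers that draw inferences from silence, also lie outside our results.

## Appendix

Let $\tau=\min\{t\ge1:S_{t+1}=o\}$. From any state and under any policy, the system is in $o$ after $m_0$ slots with probability at least $\gamma_0p^{m_0}$. Hence $\tau$ has a geometric tail, uniformly over states and policies.

### A. Proof of Lemma 1

In a state $(i,\delta)$ with $\delta\ge\delta_0$, we have $P_\pi w\le p\Gamma_{ii}(1+\rho_i(\delta+1))+C$. Assumption 1(ii) therefore gives $P_\pi w\le\xi w+C$ in all states, for some $\xi<1$. It follows that
$$\sup_t\mathbb Ew(S_t)<\infty,\qquad\mathbb E_s\sum_{t\le\tau}w(S_t)\le Cw(s).\tag{A1}$$
Define
$$e(s)=\mathbb E_s\sum_{t\le\tau}(U_t-F(\pi)),\qquad h(s)=\mathbb E_s\sum_{t\le\tau}(c_t-\mathcal J(\pi)).$$
These functions satisfy the stated bounds. They vanish at $o$ by the renewal-reward theorem. Conditioning on the first slot gives (4). ∎

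### B. Proof of Lemma 2

For $\lambda\ge0$ and real $g$, put
$$V_{\lambda,g}(s)=\inf_\pi\mathbb E_s\sum_{t\le\tau}(c_t+\lambda U_t-g).$$
The bound on $\mathbb E\tau$, and (A1) for the policy that always transmits, give $-C\le V_{\lambda,g}\le Cw$ on bounded parameter sets. This function is Lipschitz in $(\lambda,g)$ and decreases in $g$ at rate at least one. Hence $V_{\lambda,g}(o)=0$ has a unique solution $g=\mathcal L^\lambda\ge0$, which is continuous in $\lambda$.

Write $V_\lambda$ for the corresponding function. Conditioning on the first slot gives
$$\mathcal L^\lambda+V_\lambda(s)=\min_u\{c(s,u)+\lambda u+P_uV_\lambda(s)\}.\tag{A2}$$
Call a stationary policy *greedy* at $\lambda$ if it uses only minimizing actions.

Only finitely many states can follow a delivery, and $V_\lambda\ge-C$. The expression in braces for $u=0$ therefore exceeds that for $u=1$ by at least $(1-p)w(s)-C$. Thus, for $\lambda$ in a bounded set, all greedy policies are persistent with a common threshold, and only finitely many are deterministic. By (A1) and (A2), every greedy policy satisfies
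$$\mathcal J(\pi)+\lambda F(\pi)=\mathcal L^\lambda.\tag{A3}$$

*Part (a).* We may assume $\sum_{t\in I}\mathbb Ec_t\le n\mathcal L^\lambda$. Then some slot $u$ among the last $\lceil\sqrt n\rceil$ slots of $I$ has $\mathbb Ec_u\le\mathcal L^\lambda\sqrt n$. By (3), $\mathbb EV_\lambda(S_u)\le C\sqrt n$. Equation (A2) implies
$$\mathbb E[c_t+\lambda U_t]\ge\mathcal L^\lambda+\mathbb EV_\lambda(S_t)-\mathbb EV_\lambda(S_{t+1}).$$
Sum this over the slots of $I$ before $u$, and discard the remaining nonnegative terms.

*Parts (b) and (c).* Part (a) gives $\phi(F)\ge\mathcal L^\lambda-\lambda F$. The policy that transmits exactly when $\delta_t\ge d$ has finite cost and frequency at most $\max_i\Gamma_{ii}^{d-1}$. Applying (a) to it with $d$ large shows that $\mathcal L^\lambda-\lambda F\to-\infty$ as $\lambda\to\infty$. Let $\lambda$ be a maximizer.

Some deterministic policy $\pi^-$ is greedy along a sequence of multipliers decreasing strictly to $\lambda$. By continuity, it is greedy at $\lambda$. Maximality and (A3) give $F(\pi^-)\le F$. If $\lambda=0$, take $\pi_F=\pi^-$.

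If $\lambda>0$, approaching from below gives a greedy policy $\pi^+$ with $F(\pi^+)\ge F$. Randomize between their actions in each slot, with a fixed probability. The resulting policy is greedy. Its frequency is continuous in that probability, by the renewal-reward theorem and the uniform tail of $\tau$. Choose the probability that gives frequency $F$.

In both cases, (A3) gives $\mathcal J(\pi_F)=\mathcal L^\lambda-\lambda F$, which proves (b) and (c).

*Part (d).* By (a) and (A3), the minimum equals $\mathcal L^\lambda$. A stationary minimizer has finite cost, so $w$ is integrable under its invariant distribution. Integrating (A2) shows that the policy uses only minimizing actions in states of positive invariant mass. Every state $(i,\delta)$ has positive mass, since it can be reached from $o$ without a delivery. The policy is therefore persistent. ∎
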